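# The Exchange Rate Between Circular and Linear Hidden Units on Thin Concentric Shells

Claude

*Autonomous unpublished manuscript*

***Abstract*—A circular unit is a perceptron that receives the squared norm of the pattern as one more input. This paper determines how many ordinary, or linear, hidden units it replaces on the radial alternate-labels problem. The task is to classify every point of $k+1$ alternately labeled concentric shells in $\mathbb R^d$ by the sign of a network with one hidden layer. The linear units may have unrestricted weights and arbitrary locally bounded Borel activations. If $d\ge3$ and the shells lie in a sufficiently thin band, a network of linear units needs at least $\binom{d+k-1}{k}$ of them. This bound is exact whenever a tight spherical $(2k+1)$-design exists. For a fixed arrangement of shells, scaled to a band of width at most $d^{-C}$, the minimum is $d^k/k!+O(d^{k-1})$, and logistic units attain this estimate. If $m<k$ circular units are added, the same formula holds with $k$ replaced by $k-m$ for Gaussian units, and by $\max(k-2m,1)$ for Heaviside units.**

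***Index Terms*—Circular backpropagation networks, multilayer perceptrons, pattern classification, radial basis functions, ridge functions, spherical designs.**

## I. Introduction

A feedforward classifier can describe its classes by hyperplanes or by distances from prototypes. Networks of either kind are universal approximators, so the choice between them is a question of size.

Ridella, Rovetta, and Zunino [1] joined the two descriptions in the circular backpropagation (CBP) network, whose units have one extra weight for $\|x\|^2$. They sought a minimal change to the multilayer perceptron that gives a substantial gain in representation. Their general bound gains a factor of two in the number of units. They also used points on a line with alternating labels to compare circular, Gaussian, and linear units. Their work suggests a quantitative question: in dimension $d$, how many linear units is one circular unit worth?

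Much is known when the network must approximate the *values* of a function. Konovalov, Leviatan, and Maiorov [2] found the orders of approximation of radial functions by sums of ridge functions in fixed dimension. Eldan and Shamir [3] and Daniely [4] proved exponential lower bounds in the dimension. Later work treats constant Lipschitz norm [5], Gaussian inputs [6], and product distributions [7]. These bounds do not by themselves constrain a classifier, whose output may be far from the target and still have the right sign.

Bounds on *signs* have relied on restrictions on the units. Telgarsky [8] counts oscillations along a line for piecewise polynomial activations. Sign-rank arguments [9] treat threshold circuits with small hidden weights. For Boolean inputs and one layer of logistic units with unrestricted weights, the recent explicit lower bound in [10] is nearly linear in the dimension.

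The present work considers alternating labels on concentric shells. The shells lie in a thin band, and every point must be classified correctly. Under these two conditions we obtain the exponent and the leading constant of the number of linear units, with no restriction on the weights and only a measurability and local boundedness condition on the activations. In several dimensions we obtain the exact number. Until the exponent reaches one, each Gaussian unit lowers it by one and each Heaviside circular unit lowers it by two.

The number $\binom{d+k-1}{k}$ is known as a lower bound for writing $\|x\|^{2k}$ as a sum of powers of linear forms [11], [12], and for the number of antipodal pairs in a spherical $(2k+1)$-design [13]. Those results concern polynomial identities. Here the same bound is derived from signs alone.

## II. Networks and the Radial Alternate-Labels Problem

### A. Definitions

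A *linear unit* computes $g(w\cdot x)$, where $\|w\|=1$ and $g:\mathbb R\to\mathbb R$ is any locally bounded Borel function. Gains, biases, and output weights are absorbed in $g$. A network of $h$ linear units computes a *ridge sum*

$$F(x)=\sum_{j=1}^h g_j(w_j\cdot x).$$

A *circular unit* with activation $\varphi$ adds a term $c\,\varphi(a\|x\|^2+u\cdot x+b)$, with arbitrary parameters. Gaussian units are the case $\varphi=\exp$, $a<0$.

*Definition 1:* A *profile of order* $k\ge1$ is a sequence $I_0<\dots<I_k$ of disjoint closed intervals of positive length in $[0,1]$. For $0<\gamma\le1$, a function $F$ on $\mathbb R^d$ *solves the shell problem of width* $\gamma$ if

$$(-1)^iF(x)>0\quad\text{whenever }\ \|x\|^2\in1+\gamma I_i,\qquad i=0,\dots,k.$$

For a fixed profile, the distance between the two classes is of order $\gamma$. The problem can be solved by $k$ Heaviside circular units and a bias.

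Some thinness assumption is necessary for a strong lower bound. Suppose that the inner radius of each shell exceeds $\sqrt d$ times the outer radius of the preceding one. Let $g(t)=(-d)^i$ when $|t|$ lies between the outer radii of shells $i-1$ and $i$. Then $\sum_{j\le d}g(x_j)$ classifies any number of shells. The main task in the proofs is to control activations with this kind of rapid growth.

### B. Constructions

A polynomial of degree $k$ in $\|x\|^2$, with one root in each gap, solves the shell problem. We give two ways to realize it.

A *tight spherical $(2k+1)$-design* consists of $\binom{d+k-1}{k}$ pairs of unit vectors $\pm w_j$ on which every polynomial of degree at most $2k+1$ has the same mean as on the sphere [13].

*Proposition 1:* If such a design exists, then $\binom{d+k-1}{k}$ linear units with a polynomial activation solve every shell problem of order $k$.

*Proof:* For $l\le k$, the sum $\sum_j(w_j\cdot x)^{2l}$ is a positive multiple of $\|x\|^{2l}$. ■

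*Proposition 2:* Fix $K\ge1$.

(a) A polynomial of degree less than $K$ in $\|x\|^2$ is a ridge sum with $O(d^{K-1})$ terms.

(b) A polynomial of degree at most $K$ in $\|x\|^2$ is a locally uniform limit of networks of $d^K/K!+O(d^{K-1})$ logistic linear units.

*Proof:* Identify $\mathbb R^d$ with the hyperplane $y_0+\dots+y_d=0$. Let $\mathcal P$ be the span of the monomials in $y$ of degree at most $2K$ that involve at most $K-1$ variables. There are $O(d^{K-1})$ such monomials. By polarization, each is a combination of $O(1)$ powers of linear forms. Since $\|y\|^{2l}\in\mathcal P$ for $l<K$, this proves (a).

Let $\sigma$ be the logistic function. Taking finite differences of $\sigma(b+\varepsilon t)$ in $\varepsilon$, where $\sigma^{(n)}(b)\ne0$, shows that $t^n$ is a limit of networks of $n+1$ units. So every element of $\mathcal P$ is a limit of networks of $O(d^{K-1})$ units.

Put $S_n=\sum_i y_i^n$. Then

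$$\sum_{i_1,\dots,i_K}(y_{i_1}+\dots+y_{i_K})^n=\sum_{n_1+\dots+n_K=n}\binom{n}{n_1,\dots,n_K}S_{n_1}\cdots S_{n_K}.$$

Here $S_1=0$ and $S_0$ is constant. For $n\le2K$, every term on the right is therefore in $\mathcal P$, except the one with all $n_l=2$. Taylor's formula gives

$$\sum_{i_1,\dots,i_K}\sigma\big(b+\varepsilon(y_{i_1}+\dots+y_{i_K})\big)=p_\varepsilon(y)+2^{-K}\sigma^{(2K)}(b)\,\varepsilon^{2K}\|y\|^{2K}+O(\varepsilon^{2K+1}),$$

with $p_\varepsilon\in\mathcal P$. The left side has at most $\binom{d+K}{K}$ distinct units. Choose $b$ with $\sigma^{(2K)}(b)\neq0$, subtract $p_\varepsilon$, divide by $\varepsilon^{2K}$, and let $\varepsilon\to0$. ■

Sums of simplex vertices are familiar nodes in cubature; see, for instance, [14].

## III. Local Properties of Ridge Sums

From now on $d\ge3$. We write $B$ for the closed unit ball and $B_j=B\cap w_j^\perp$. For a form (homogeneous polynomial) $Q$, we write $\|Q\|=\max_B|Q|$.

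We use two classical facts about ridge sums [15]. First, if $z_j\in w_j^\perp$ for every $j$, then

$$\sum_{J\subseteq\{1,\dots,h\}}(-1)^{|J|}F\Big(x+\sum_{j\in J}z_j\Big)=0.\tag{1}$$

Second, if the $g_j$ are smooth and a form $P$ vanishes at every $w_j$, then $P(\nabla)F=0$.

### A. Reduction to Parallel Slabs

Let $c_i$ be the midpoint of $I_i$ and put $t_i=c_i-c_0$. Let $12\beta$ be the length of the shortest $I_i$. For a unit vector $\theta$, we say that $F$ *solves the flat problem of radius* $R$ if

$$(-1)^iF(x)>0\quad\text{whenever }\ \|x\|\le R,\quad|\theta\cdot x-t_i|\le4\beta.$$

*Lemma 1:* Suppose that a ridge sum solves the shell problem and $\gamma(R+1)^2\le\beta$. Then for every $\theta$, a ridge sum with the same directions and smooth activations solves the flat problem of radius $R$.

*Proof:* Put $\varrho^2=1+\gamma c_0$. The point $\varrho\theta+\gamma x/(2\varrho)$ has squared norm

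$$1+\gamma\big(c_0+\theta\cdot x+\gamma\|x\|^2/(4\varrho^2)\big).$$

Compose $F$ with this map, and convolve with a smooth probability density supported in $\beta B$. ■

*Definition 2:* The unit vector $\theta$ is *$a$-transversal* if for all $i,j$, including $i=j$, there is a vector $v_{ij}$ with

$$w_i\cdot v_{ij}=w_j\cdot v_{ij}=0,\qquad\theta\cdot v_{ij}=1,\qquad\|v_{ij}\|\le a.$$

*Lemma 2:* Given $M$ forms, put $a=8d(M+h^2)$. There is an $a$-transversal $\theta$ such that each of the given forms satisfies $|Q(\theta)|\ge a^{-\deg Q}\|Q\|$.

*Proof:* Since $d\ge3$, there are unit vectors $e_{ij}$ orthogonal to $w_i$ and $w_j$. Add the linear forms $e_{ij}\cdot x$ to the list.

The Brudnyi–Ganzburg inequality [16] states that $\sup_B|Q|\le(4d/\lambda)^{\deg Q}\sup_E|Q|$ if $E$ occupies a fraction $\lambda$ of $B$. Apply it to the cone over the set of $\theta$ that violate the required inequality for $Q$. This set has normalized measure at most $4d/a$. Hence some $\theta$ works for all the forms. Take $v_{ij}=e_{ij}/(e_{ij}\cdot\theta)$. ■

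### B. Localization

Let $\theta$ be $a$-transversal and let $r\ge a$. Put

$$R=2a(h+2)r,\qquad\rho=\frac r{16d},\qquad Y_j=w_j^\perp\cap\theta^\perp .$$

We construct a convex body with a large flat face orthogonal to each $w_j$. Start with the Minkowski sum

$$\Omega_0=2ar\Big((B\cap\theta^\perp)+\sum_j(B\cap Y_j)\Big),\qquad b_j=\max_{x\in\Omega_0}w_j\cdot x.$$

The existence of $v_{jj}$ shows that the projection of $w_j$ on $\theta^\perp$ has length at least $1/a$. Thus $2r\le b_j\le R$. The maximum is attained on a whole disc $p_j+2ar(B\cap Y_j)\subset\Omega_0$, with $p_j\in\theta^\perp$. Define

$$\Omega=\{x\in RB:\ |w_i\cdot x|\le b_i\ \text{for all }i\},\qquad D_j(\ell)=\{x:\ x+\ell B_j\subset\Omega\}.$$

These sets are convex and symmetric, and

$$\pm p_j\in D_j(r).\tag{2}$$

Indeed, for $z\in rB_j$, the vector $z'=z-(\theta\cdot z)v_{ij}$ lies in $2ar(B\cap Y_j)$. Therefore $|w_i\cdot(p_j+z)|=|w_i\cdot(p_j+z')|\le b_i$.

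For $x\in\Omega$, let $M(x)=\{z:x\pm z\in\Omega\}$ and $u(x)=\operatorname{vol}M(x)$. These regions were introduced by Macbeath [17]. Convexity gives

$$M\big((1-\lambda)x+\lambda y\big)\supset(1-\lambda)M(x)+\lambda M(y).\tag{3}$$

By the Brunn–Minkowski inequality, $\log u$ is concave. Finally, put

$$\Lambda=4h\ln(8h),\qquad W=u^\Lambda,\qquad\Sigma=\{|\theta\cdot x|\le\beta\},\qquad S=\Omega\cap\Sigma .$$

The next proposition says that, however fast the activations grow, the weighted mass of $F$ cannot concentrate in the corners of $\Omega$.

*Proposition 3:* If the ridge sum $F$ is continuous and positive on $S$, then for some $j$,

$$\int_{S\cap D_j(\rho)}FW\ \ge\ \frac1{2h}\int_SFW.$$

*Proof:* Define the linear maps

$$L_jx=\frac{w_j\cdot x}{b_j}\,p_j+(\theta\cdot x)\,v_{jj}.$$

They preserve $w_j\cdot x$ and $\theta\cdot x$. By (2) and $\beta a\le r/2$, the map $L_j$ sends $S$ into $S\cap D_j(r/2)$.

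Let $x$ be an interior point of $S$ outside $D_j(\rho)$. There is a unit vector $n\in w_j^\perp$ with $\rho n\notin M(x)$. Since $M(x)$ is symmetric and convex, all its chords parallel to $n$ have length at most $2\rho$. Thus $u(x)\le2\rho V$, where $V$ is the volume of its projection on $n^\perp$.

Put $x_j=x+(L_jx-x)/d$. By (3), $M(x_j)$ contains $(1-1/d)M(x)+\frac r{2d}[-n,n]$. Hence

$$u(x_j)\ge\frac rd\Big(1-\frac1d\Big)^{d-1}V\ge\frac8e\,u(x)\ge e\,u(x).$$

Now let

$$T_J=I+\frac1{4dh}\sum_{j\in J}(L_j-I).$$

This map sends $S$ into $S$. In the norm whose unit ball is $S$, it differs from the identity by at most $1/(2d)$. Consequently $|\det T_J|\ge(1-1/(2d))^d\ge1/2$.

Suppose that $x$ lies in none of the sets $D_j(\rho)$. Since $T_Jx=x+\frac1{4h}\sum_{j\in J}(x_j-x)$, concavity of $\log u$ gives $W(T_Jx)\ge(8h)^{|J|}W(x)$. Identity (1) then gives

$$(FW)(x)\le\sum_{J\ne\emptyset}(8h)^{-|J|}(FW)(T_Jx).$$

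The integral of $FW$ over such points is therefore at most $2(e^{1/8}-1)\int_SFW$. This is less than half the total, and the remainder is covered by the $h$ sets $D_j(\rho)$. ■

### C. Propagation from One Slab

*Lemma 3:* Let $\theta$ be $a$-transversal, and fix $j$ and $T\ge1$. There is a multiset $Z\subset aTB_j$ with at most $2^{1+h\lceil hT/\beta\rceil}$ elements such that

$$|F(x)|\le\sum_{z\in Z}|F\mathbf 1_\Sigma|(x+z)\qquad\text{whenever }|\theta\cdot x|\le T.$$

*Proof:* If $\theta\cdot x>\beta$, apply (1) with $z_i=-\beta v_{ij}/h$. This bounds $|F(x)|$ by a sum of $2^h-1$ values at new points. Each step lowers $\theta\cdot x$ by an amount between $\beta/h$ and $\beta$, and its length is at most $a$ times that amount.

Repeat at every new point outside $\Sigma$. Each branch reaches $\Sigma$ within $\lceil hT/\beta\rceil$ steps, with total displacement at most $aT$. For $\theta\cdot x<-\beta$, reverse the steps. Index $Z$ by a sign and a word of $\lceil hT/\beta\rceil$ subsets of $\{1,\dots,h\}$, allowing empty subsets, and retain the displacements of length at most $aT$. ■

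## IV. The Number of Linear Units

### A. A Bound for Every Dimension and Order

*Theorem 1:* For every $d\ge3$ and every profile of order $k$, there is $\gamma_0>0$ such that a network of $h$ linear units can solve the shell problem of width $\gamma\le\gamma_0$ only if

$$h\ge\binom{d+k-1}{k}.$$

*Proof:* Suppose that networks with $h=\binom{d+k-1}{k}-1$ units solve the problem along a sequence $\gamma\to0$. We omit the sequence index. The positive constants $c,C$ depend only on $d$ and the profile.

By counting dimensions, there is a form $P$ of degree $k$, with $\|P\|=1$, that vanishes at every $w_i$. Expand

$$P(\xi+zw_j)=\sum_{l=0}^kz^lP_{jl}(\xi).$$

Lemma 2 gives a constant $a$ and an $a$-transversal $\theta$ with

$$|P_{jl}(\theta)|\ge a^{-k}\|P_{jl}\|\qquad\text{for all }j,l.\tag{4}$$

By Lemma 1, we may assume that $F$ has smooth activations and solves the flat problem of radius $2R$, where $r\to\infty$. The ratios $R/r$ and $\rho/r$ are constant.

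Take $j$ from Proposition 3 and put $\delta(x)=1-w_j\cdot x/b_j$. After changing the signs of $w_j$ and $p_j$ if necessary,

$$\int_{S\cap D_j(\rho)\cap\{\delta\le1\}}FW\ge\frac1{4h}\int_SFW.\tag{5}$$

*1) Size of the weight.* Put $\epsilon=\rho/(12R)$. Let $\rho'\in\{\rho,\rho/2\}$, $x\in D_j(\rho')$, and $\delta(x)\le3/2$. We claim that

$$\|x'-x\|\le\epsilon r,\quad\delta(x')\ge(1-\epsilon)\delta(x)\quad\Longrightarrow\quad x'\in D_j(\rho'/2).\tag{6}$$

Since $\delta(x')\le\delta(x)+\epsilon/2$, there are $\lambda\in[0,\epsilon]$ and a sign for which $x''=(1-\lambda)x\pm\lambda p_j$ satisfies $\delta(x'')=\delta(x')$. By (2), $x''\in D_j(\rho')$. The difference $x'-x''$ lies in $w_j^\perp$ and has length at most $3\epsilon R\le\rho'/2$. This proves (6).

It follows that $M(x)$ contains $\{z:\|z\|\le\epsilon r,\ |w_j\cdot z|\le\epsilon\delta(x)b_j\}$. It is also contained in $\{z:\|z\|\le R,\ |w_j\cdot z|\le\delta(x)b_j\}$. Hence

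$$c\,\delta(x)r^d\le u(x)\le C\,\delta(x)r^d\qquad\text{on }D_j(\rho/2)\cap\{\delta\le3/2\}.\tag{7}$$

*2) Choice of scale.* For $\eta>0$, let

$$E_0(\eta)=S\cap D_j(\rho)\cap\{\eta\le\delta\le\min(2\eta,1)\},$$

$$E_1(\eta)=S\cap D_j(\rho/2)\cap\{\eta/2\le\delta\le3/2\}.$$

Fubini's theorem, (7), and (5) give

$$\int_0^\infty\eta^{\Lambda-1}\Big(\int_{E_1(\eta)}F\Big)d\eta\le Cr^{-d\Lambda}\int_SFW\le C'\int_0^\infty\eta^{\Lambda-1}\Big(\int_{E_0(\eta)}F\Big)d\eta.$$

The middle quantity is positive. We can therefore fix $\eta\in(0,1]$ with $\int_{E_1}F<2C'\int_{E_0}F$.

For $q\in\theta^\perp$, introduce coordinates

$$x=q-\eta\tau p_j+tv_{jj}+ry,\qquad\tau,t\in\mathbb R,\quad y\in Y_j\cong\mathbb R^{d-2}.$$

Then $t=\theta\cdot x$ and $\delta(x)=\delta(q)+\eta\tau$. Put $\epsilon'=\epsilon r/(3R)$, which is constant.

The $(\tau,y)$ coordinates of $E_0$ form a set of bounded diameter. Cover it by a bounded number of sets of diameter $\epsilon'/4$. One of them carries a fixed fraction of $\int_{E_0}F$. Choose $q$ so that a point of $E_0$ over this set has $(\tau,y)=(0,0)$. Define

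$$U=\{-\epsilon'<\tau<\epsilon'/\eta,\ \|y\|<\epsilon'\},\qquad U_0=\{|\tau|\le\epsilon'/4,\ \|y\|\le\epsilon'/4\}.$$

For large $r$, (6) shows that all points with $(\tau,y)\in U$ and $|t|\le\beta$ lie in $E_1$. Thus a positive multiple $\Phi$ of $F$, written in the new coordinates, satisfies

$$\int_{U_0\times[-\beta,\beta]}\Phi=1,\qquad\int_{U\times[-\beta,\beta]}\Phi\le C.\tag{8}$$

*3) The limit.* Apply Lemma 3 with $T=2$. Its displacements preserve $\tau$ and change $y$ by $O(1/r)$. Hence the integral of $|\Phi|$ over $(U\cap\{\|y\|<\epsilon'/2\})\times(-2,2)$ is bounded.

Pass to a subsequence on which $\eta\to\eta_\infty\in[0,1]$ and $\Phi$ converges, against compactly supported continuous functions, to a finite signed measure $\nu$ on $U_\infty\times(-2,2)$. Here

$$U_\infty=\{-\epsilon'<\tau<\epsilon'/\eta_\infty,\ \|y\|<\epsilon'/2\},$$

with $\epsilon'/0=\infty$. Since $\Phi>0$ for $|t|\le4\beta$, (8) shows that $\nu\ne0$.

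We have $\prod_i\partial_{v_{ij}}F=0$, and each factor equals $\partial_t+r^{-1}(v_{ij}-v_{jj})\cdot\nabla_y$. Therefore $\partial_t^h\nu=0$, and

$$\nu=\sum_{n=0}^N\nu_n\otimes t^n\,dt,\qquad\nu_N\ne0.$$

The $\nu_n$ are finite measures on $U_\infty$, as one sees by testing in $t$ against functions dual to the monomials. For some nonnegative test function $\chi$, the polynomial $\sum_n\nu_n(\chi)t^n$ is nonzero. It has the weak sign $(-1)^i$ on an interval around each $t_i$. Thus

$$N\ge k.\tag{9}$$

*4) The differential equation.* Put $\lambda=1/(\eta b_j)$. The gradients of $\tau$ and $t$ are $-\lambda w_j$ and $\theta$, while those of the coordinates of $y$ are $O(1/r)$. By (4), the equation $P(\nabla)F=0$ becomes

$$\sum_{l=0}^k\alpha_l\,\partial_\tau^l\big(\partial_t^{k-l}+\mathcal E_l\big)\Phi=0,\qquad\alpha_l=(-\lambda)^lP_{jl}(\theta).$$

Each $\mathcal E_l$ is a differential operator of order at most $k$ with constant coefficients $O(1/r)$. Also $|\alpha_0|\ge a^{-k}$ and $|\alpha_l|\le C\lambda^l$.

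Divide by $\max_l|\alpha_l|$ and pass to a further subsequence. We obtain

$$\sum_l\alpha_l^\infty\,\partial_\tau^l\partial_t^{k-l}\nu=0,$$

with coefficients not all zero. Let $l$ be the largest index with $\alpha^\infty_l\ne0$. By (9), the coefficient of $t^{N-k+l}$ in this equation is a nonzero multiple of $\partial_\tau^l\nu_N$. Thus $\partial_\tau^l\nu_N=0$.

If $\eta_\infty>0$, then $\lambda\to0$, so $l=0$ and $\nu_N=0$. If $\eta_\infty=0$, testing $\nu_N$ in $y$ gives a polynomial in $\tau$ that is integrable on a half-line. Again $\nu_N=0$. Both cases contradict the choice of $N$. ■

*Corollary 1:* If $d\ge3$ and a tight spherical $(2k+1)$-design exists in $\mathbb R^d$, then for $\gamma\le\gamma_0$ the minimum number of linear units is exactly $\binom{d+k-1}{k}$.

This follows from Theorem 1 and Proposition 1. Table I lists the values given by the known designs [11], [13].

**TABLE I. Exact Minimum Number of Linear Units for Sufficiently Thin Shells**

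| Dimension | Shells | Linear units | Directions |
|---|---|---|---|
| $d\ge3$ | 2 | $d$ | coordinate axes |
| 3 | 3 | 6 | icosahedron |
| 7 | 3 | 28 | equiangular lines |
| 23 | 3 | 276 | equiangular lines |
| 8 | 4 | 120 | roots of $E_8$ |
| 23 | 4 | 2300 | design derived from the Leech lattice |
| 24 | 6 | 98280 | minimal vectors of the Leech lattice |

### B. Shells of Inverse-Polynomial Width

The proof of Theorem 1 gives no estimate for $\gamma_0$. At the cost of one dimension in the binomial coefficient, an inverse-polynomial width suffices. We use the following lemma, proved in the Appendix.

*Lemma 4:* Fix a profile and $\varepsilon\in(0,1)$. There is a constant $C$ with the following property. Let $\theta$ be $a$-transversal, let $\ell\ge1$, and put $X=dha\ell$. Suppose that a ridge sum with smooth activations solves the flat problem of radius $X^C$. Then there are an index $j$ and polynomials $\pi_i$ of degree at most $X^C$ such that $G(z)=\sum_i\pi_i(w_i\cdot z)$ satisfies

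$$G(0)\ge1,\qquad(-1)^iG(z)\ge-\varepsilon\quad\text{for }z\in\ell B_j,\ \ \theta\cdot z=t_i,\ \ 0\le i\le k.$$

*Theorem 2:* For every profile of order $k$ there is a constant $C$ such that, for $d\ge3$ and $\gamma\le d^{-C}$, a network of $h$ linear units can solve the shell problem only if

$$h>\binom{d+k-2}{k}.$$

*Proof:* Suppose that $h\le\binom{d+k-2}{k}$. Call a quantity *polynomial* if it is bounded by a power of $d$ whose exponent depends only on the profile.

There is a constant $C_0\ge1$ such that, for $f\in C^k[0,1]$,

$$(-1)^if(t_i)\ge-\varepsilon\ \ (0\le i\le k)\quad\Longrightarrow\quad\|f\|_\infty\le C_0\big(\varepsilon+\|f^{(k)}\|_\infty\big).\tag{10}$$

Indeed, the divided difference on $t_0,\dots,t_k$ has alternating coefficients and is bounded by $\|f^{(k)}\|_\infty/k!$. This bounds every $|f(t_i)|$, and interpolation at $k$ of the nodes then bounds $f$. Fix $\varepsilon=1/(4C_0)$.

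For each $j$, the forms of degree $k$ that are invariant under translation by $w_j$ have dimension $\binom{d+k-2}{k}>h-1$. All of them vanish at $w_j$, so a nonzero one, $P_j$, vanishes at every $w_i$. Lemma 2 gives a polynomial $a$ and an $a$-transversal $\theta$ with $|P_j(\theta)|\ge a^{-k}\|P_j\|$ for all $j$.

For $\mu\ge1$, let $D$ be the linear map that fixes $\theta$ and multiplies $\theta^\perp$ by $\mu$. Let $F$ be supplied by Lemma 1. The directions of $F\circ D$ are proportional to the $Dw_i$. The vectors $D^{-1}v_{ij}$ show that $\theta$ remains $a$-transversal.

Apply Lemma 4 to $F\circ D$, with $\ell=a+d$. This requires $F$ to solve the flat problem with radius $\mu$ times a polynomial. It gives $j$ and $G$, with a polynomial degree bound $n$ that does not depend on $\mu$.

Put $v=v_{jj}$ and let $(e_\alpha)$ be an orthonormal basis of $Y_j$. On the box $[0,1]\times[-1,1]^{d-2}$, define

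$$H(t,y)=G\Big(tD^{-1}v+\sum_\alpha y_\alpha e_\alpha\Big).$$

This is a sum of ridge polynomials with direction vectors $\big(w_i\cdot v,\,(\mu\,w_i\cdot e_\alpha)_\alpha\big)$. It satisfies $H(0,0)\ge1$ and $(-1)^iH(t_i,y)\ge-\varepsilon$.

Put $e_\alpha^*=e_\alpha-(e_\alpha\cdot v)\theta$ and

$$Q(\xi_0,\xi)=P_j\Big(\xi_0\theta+\mu^{-1}\sum_\alpha\xi_\alpha e_\alpha^*\Big).$$

At the $i$th direction vector of $H$, the argument of $P_j$ has the same inner products with $v$ and the $e_\alpha$ as $w_i$ does. It therefore differs from $w_i$ by a multiple of $w_j$. So $Q$ vanishes there, and $Q(\partial_t,\nabla_y)H=0$.

The symmetric multilinear form of $P_j$ has norm at most $e^k\|P_j\|$, and $\|e^*_\alpha\|\le2a$. Hence $Q-P_j(\theta)\xi_0^k$ is a sum of at most $d^k$ monomials with coefficients bounded by $\mu^{-1}(2ea)^k\|P_j\|$. By Markov's inequality, each partial derivative increases the maximum norm on the box by a factor of at most $2n^2$. Thus

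$$\|\partial_t^kH\|_\infty\le\mu^{-1}(4eda^2n^2)^k\|H\|_\infty.$$

Take $\mu=2C_0(4eda^2n^2)^k$. This is polynomial, so Lemma 1 provides the required radius when $\gamma\le d^{-C}$. Applying (10) for each $y$ gives $\|H\|_\infty\le\frac14+\frac12\|H\|_\infty$, which contradicts $H(0,0)\ge1$. ■

*Corollary 2:* For a fixed profile of order $k$ and $\gamma\le d^{-C}$, the minimum number of linear units is

$$\frac{d^k}{k!}+O(d^{k-1}).$$

The same formula holds if all the units must be logistic.

This follows from Theorem 2 and Proposition 2. On this problem, freedom to design every activation separately does not improve even the leading constant.

## V. Networks with Both Kinds of Units

### A. Reduction to One Dimension

*Definition 3:* Let $\kappa_\varphi(k,m)$ be the least $K\ge0$ for which there are a polynomial $p$ of degree at most $K$, a function

$$\psi(s)=\sum_{l=1}^mc_l\,\varphi(a_ls+b_l),$$

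and points $s_0<\dots<s_k$ such that $(-1)^i(p+\psi)(s_i)>0$ for all $i$.

Clearly $\kappa_\varphi(k,m)\le k$. We show that this one-dimensional quantity governs the problem in dimension $d$. The conclusion resembles the symmetrization of Minsky and Papert [18]. Their method of averaging is unavailable here, because averaging over rotations does not preserve the number of units.

We assume that $\varphi$ is definable in an o-minimal expansion of the real field. The Heaviside, exponential, and logistic functions all qualify [19]. We use two standard facts. The boundary of a definable subset of $\mathbb R^{k+1}$ has dimension at most $k$ [20]. Also, the sets of dimension at most $k$ in a uniformly bounded definable family can each be covered by $O(N^k)$ balls of radius $1/N$, with a constant uniform over the family [21, Ch. 5].

*Theorem 3:* Fix $k$, $m$, and such an activation $\varphi$. Suppose that $\kappa=\kappa_\varphi(k,m)\ge1$.

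(a) For every profile of order $k$ there is a constant $C$ with the following property. If $d\ge m+3$ and $\gamma\le d^{-C}$, every solution of the shell problem with $m$ circular $\varphi$-units and $h$ linear units has

$$h\ge\frac{d^\kappa}{\kappa!}-Cd^{\kappa-1}.$$

(b) If $\varphi$ is continuous, there is a profile of order $k$ for which $m$ circular $\varphi$-units and $d^\kappa/\kappa!+O(d^{\kappa-1})$ logistic linear units suffice for every $\gamma$.

*Proof:* (a) Restrict the network to a subspace of dimension $d-m$ orthogonal to the linear weights of all the circular units. With $s=(\|x\|^2-1)/\gamma$, it takes the form

$$F(x)=G(x)+\psi(s),$$

where $G$ is a ridge sum and $\psi$ is as in Definition 3.

For every $(s_0,\dots,s_k)\in I_0\times\dots\times I_k$, the inequalities

$$(-1)^i(p+\psi)(s_i)>0\tag{11}$$

have no common solution with $\deg p<\kappa$. By Helly's theorem in $\mathbb R^\kappa$, those indexed by some set $J$ of size $\kappa+1$ are already inconsistent. Let $E_J$ be the set of tuples for which this happens.

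The sets $E_J$ cover the product of the intervals and are uniformly definable in the parameters of $\psi$. Divide each $I_i$ into $N$ equal closed intervals. The boundaries of the $E_J$ meet $O(N^k)$ of the $N^{k+1}$ cells. For a suitable $N$, independent of $\psi$, some cell $I'_0\times\dots\times I'_k$ misses all these boundaries. It therefore lies in a single $E_J$.

On $\kappa+1$ distinct points, the possible value vectors of $p+\psi$ are exactly those with the same divided difference as $\psi$. The coefficients of the divided difference alternate in sign, so any sign pattern that does not alternate can be attained. Inconsistency of (11) on $J$ thus means that the labels alternate along $J$ and that, throughout the cell,

$$\sum_{i\in J}(-1)^i\psi(s_i)\prod_{l\in J\setminus\{i\}}|s_i-s_l|^{-1}\le0.\tag{12}$$

Consider now the reversed inequalities

$$(-1)^i(p+\psi)(s)\le0\qquad(s\in I'_i,\ i\in J).\tag{13}$$

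If one point is chosen in each interval, (12) shows that they define a nonempty compact set of polynomials. Any other choice of $\kappa+1$ distinct points has labels that do not alternate, so it is also feasible. Smaller sets of points are feasible by interpolation. Helly's theorem and compactness give one polynomial $p$, of degree less than $\kappa$, that satisfies all of (13).

The function $G-p(s)=F-(p+\psi)(s)$ therefore solves, up to a global sign, the shell problem with profile $(I'_i)_{i\in J}$. By Proposition 2(a), it is a ridge sum with $h+O(d^{\kappa-1})$ terms. Only finitely many profiles can arise, so Theorem 2 applies with a uniform constant. It gives

$$h+O(d^{\kappa-1})>\binom{d-m+\kappa-2}{\kappa}\ge\frac{(d-m-1)^\kappa}{\kappa!}.$$

(b) Take $p$, $\psi$, and points that attain the minimum in Definition 3. After an affine change of variable, the points lie in $(0,1)$. By continuity, the signs persist on small intervals around them. Substitute $s=(\|x\|^2-1)/\gamma$. The terms of $\psi$ become circular units, and Proposition 2(b) approximates $p(s)$ closely enough to preserve the signs. ■

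### B. Heaviside and Gaussian Units

For these two activations the exponent is explicit, and the bound is attained on every profile.

*Theorem 4:* Fix a profile of order $k$ and $0\le m<k$. There is a constant $C$ such that, for $\gamma\le d^{-C}$, the least number of linear units that solve the shell problem together with $m$ circular units is

$$\frac{d^\kappa}{\kappa!}+O(d^{\kappa-1}),\qquad\kappa=\begin{cases}k-m&\text{for Gaussian units},\\ \max(k-2m,1)&\text{for Heaviside units}.\end{cases}$$

The same formula holds if the linear units must be logistic.

*Proof:* We compute $\kappa_\varphi(k,m)$ and construct a function $p+\psi$ that has the correct signs and is bounded away from zero on the given intervals. Theorem 3(a) and Proposition 2(b) then finish the proof.

For $\varphi=\exp$, Rolle's theorem shows that a nonzero sum of $m$ exponentials and a polynomial of degree at most $K$ has at most $K+m$ real zeros, counted with multiplicity. Hence $\kappa\ge k-m$. Conversely, some nonzero combination of the $k+1$ functions

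$$1,\ s,\ \dots,\ s^{k-m},\ e^{-s},\ \dots,\ e^{-ms}$$

vanishes at a chosen point in each of the $k$ gaps. These zeros are simple and there are no others, so the combination or its negative solves the problem.

For the Heaviside function, $\psi$ changes value across at most $m$ of the $k$ pairs $(s_i,s_{i+1})$. Since $m<k$, the polynomial $p$ cannot be constant. Across each remaining pair, $p'$ takes the sign $(-1)^{i+1}$ somewhere. Deleting at most $m$ terms from an alternating sequence of length $k$ leaves at least $k-1-2m$ sign changes. Thus $\deg p\ge\max(k-2m,1)$.

Conversely, put $K=\max(k-2m,1)$. Let $p$ have degree $K$, one root in each of the first $K$ gaps, and positive values on $I_0$. It has the correct signs on $I_0,\dots,I_K$, and $(-1)^Kp$ is strictly increasing beyond its last root.

Group the remaining intervals in consecutive pairs, allowing the last group to be a single interval. There are at most $m$ groups. Place one step in the gap before each group. For a pair, choose its height so that $p+\psi$ vanishes in the gap within the pair. For a single interval, choose the height to give the required strict sign. ■

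For example, consider eight shells, so that $k=7$. Asymptotically, a perceptron network needs $d^7/5040$ linear units. With three Gaussian units added it needs $d^4/24$. With three Heaviside circular units added it needs $d$.

## VI. Concluding Remarks

On thin concentric shells, the extra weight proposed in [1] changes the power of the dimension that governs the size of the network. As long as $2m<k$, adding $m$ Heaviside circular units has the same leading-order effect as adding $2m$ Gaussian units. The one-dimensional alternate-labels problem, augmented by a polynomial, supplies these exponents.

The results concern exact classification of whole shells. They give no lower bound at a fixed positive error rate or for a finite training set. The logistic constructions use large output weights, and no claim is made about training.

Two questions remain. One is the exact minimum in Theorem 1 when no tight design exists. The other is the value of $\kappa_\varphi(k,m)$ for logistic circular units, which is at most the Heaviside value because steep logistic units approximate steps.

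## Appendix: Proof of Lemma 4

The constants $C$ depend only on the profile and $\varepsilon$. Put

$$T=\ell+2,\qquad\ell'=\ell+1+aT,\qquad r=48d\ell'.$$

Then $\rho=3\ell'$ and $R\le X^C$. Take $j$ from Proposition 3. Integrals over multiples of $B_j$ use Lebesgue measure on $w_j^\perp$.

*1) A point of controlled growth.* Let $S_j=S\cap D_j(\rho)$ and $S'=S_j+\beta B_j$. Then $S'\subset D_j(2\ell')$, and $|\theta\cdot x|\le2\beta$ on $S'$. For $x\in S'$, put

$$A_0(x)=\int_{\beta B_j}F(x+z)\,dz>0,\qquad A_1(x)=\int_{\ell'B_j}(F\mathbf 1_\Sigma)(x+z)\,dz.$$

By (3), $u(x+z)\ge2^{-d}u(x)$ whenever $x$ and $x+2z$ lie in $\Omega$. Fubini's theorem therefore gives

$$\int_{S'}A_1W\le2^{d\Lambda}|\ell'B_j|\int_SFW,\qquad\int_{S'}A_0W\ge2^{-d\Lambda}|\beta B_j|\int_{S_j}FW.$$

By Proposition 3, some $x_0\in S'$ satisfies

$$A_1(x_0)\le2h\,4^{d\Lambda}(\ell'/\beta)^dA_0(x_0).$$

Lemma 3 now yields

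$$\int_{(\ell+1)B_j}|F(x_0+y)|\,dy\le\Gamma A_0(x_0),\qquad\log\Gamma\le X^C.\tag{14}$$

*2) Smoothing.* For an integer $q\ge1$ and $z\in\ell B_j$, define

$$f(z)=\int_{(\ell+1)B_j}F(x_0+y)\Big(1-\frac{\|y-z\|^2}{4\beta^2}\Big)_+^q\,dy.$$

The domain of integration contains the support of the kernel. Thus $f$ is a convolution, and is a sum of continuous functions of the $w_i\cdot z$. The flat problem gives

$$(-1)^if(z)>0\quad\text{if }\theta\cdot z=t_i,\qquad f(0)\ge(3/4)^qA_0(x_0).\tag{15}$$

*3) Polynomial approximation.* The argument of the positive part lies in $[-V,V]$, where $V=\lceil(2\ell+1)^2/\beta^2\rceil$. Put $N=4qV^2$. Let $b(s)$ be the probability that a binomial variable with $N$ trials and success probability $(1+s/V)/2$ exceeds $N/2$. This is a polynomial of degree at most $N$. Hoeffding's inequality gives, on $[-V,V]$,

$$|s^qb(s)-s_+^q|\le|s|^qe^{-2qs^2}\le3^{-q}.$$

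By (14) and (15), $f$ is uniformly within $2^{-q}\Gamma f(0)$ of a polynomial of degree at most $n=10qV^2$.

*4) Restoring the ridge form.* Let $\Pi$ be the orthogonal projection of $L^2(\ell B_j)$, with normalized measure, onto the polynomials of degree at most $n$.

The projection sends a ridge function to a ridge polynomial with the same direction, as in [22]. To see this, note that the mean of a polynomial of degree at most $n$ over a section $\{w\cdot z=s\}$ of a ball is a polynomial of degree at most $n$ in $s$. Hence a function of $w\cdot z$ that is orthogonal to the polynomials in $w\cdot z$ of that degree is orthogonal to all polynomials of that degree.

By Markov's inequality on segments, a polynomial of degree at most $n$ retains half its maximum modulus on a copy of the ball contracted by $1/(4n^2)$ toward a maximum point. Its maximum norm is therefore at most $2(2n)^d$ times its $L^2$ norm. So $\Pi$ has norm at most $2(2n)^d$ on bounded functions, and

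$$\|f-\Pi f\|_\infty\le3(2n)^d\,2^{-q}\,\Gamma f(0).$$

Some $q\le X^C$ makes the right side at most $\varepsilon f(0)/2$. By (15), the function $G=2\Pi f/f(0)$ has the required properties. ■
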